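# The Price of Diversity in Batch Bayesian Optimization on Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal batch acquisition rewards queries about which earlier queries say little. We show that this limits what can be found. The *redundancy* of a run is the total prior variance of its queries that earlier queries had already explained. Take a centered Gaussian process prior on a finite set with the position, Mallows or RBF kernel. We prove that any adaptive algorithm with $n$ evaluations and expected redundancy at most $D\in[1,n]$ recommends a point of expected value at most $50\sqrt{D\log(en/D)}$. For bounded noise, a high-dimensional RBF example matches this up to a constant.

For LAW, the acquisition weighted method of Oh et al., this gives a regret lower bound that exposes the cost of using diversity alone, which their analysis left open. It also leads to a stronger limitation of their algorithm LAW2ORDER on permutations of $N$ items. Assume a correctly specified position kernel with parameter $\tau$, exact acquisition maximization, and $T$ rounds with $\log(nN)=o(\tau N^2)$ and $T\log^4(nN)=o(N)$. Then LAW2ORDER is asymptotically no better than random search, whose value is $O(\sqrt{\log n})$. If also $\tau\le 1/N$ and the noise is bounded, a fixed design of the same size reaches order $\sqrt{\min\{n,N\}}$.

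## 1 Introduction

Routes, production schedules and variable orderings are all described by permutations, and scoring one candidate can be costly. Bayesian optimization (BO) has therefore been adapted to permutation spaces [ZSB14, DBDK22], including the setting in which $B$ candidates are evaluated in parallel in each of $T$ rounds.

Oh et al. [OBGW22] fill such a batch by greedily maximizing a determinant in which each point is weighted by a function $w$ of its acquisition value. They call this LAW. Their regret bound grows with the ratio $w_+/w_-$ of the largest to the smallest weight. It is thus best for constant weights, although constant weights perform poorly in their experiments. They name as a limitation that the bound cannot see the harm of relying on diversity alone.

We identify this harm and quantify it. For a class of kernels containing the position kernel, an algorithm improves on the order of random search only through queries that are partly predictable from one another. A determinant penalizes exactly this predictability. The resulting inequality (Thm. 3.2) holds for all adaptive algorithms and does not involve the dimension.

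We apply it to LAW on permutations of $N$ items, with a correctly specified prior. While nearly unexplored permutations remain, a batch of size $B$ is worth at most about $1+B(1-w_-^2/w_+^2)$ evaluations, up to a logarithm (Thm. 3.5). With the GP-UCB or EST acquisition function, every fixed admissible weight function becomes nearly constant on the values that matter as $N$ grows (Thm. 3.7).

For example, take $\tau=1/N$, fixed noise, $B=N$ and $2\le T\le N^{0.99}$. The best point that LAW2ORDER evaluates has expected value $O(\sqrt{\log N})$. Two rounds of a simple design reach order $\sqrt N$, which is within a factor $O(\sqrt{\log N})$ of the expected global optimum.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm. We maximize the objective, which by symmetry of the prior is equivalent to minimizing it.

### 2.1 Batch Bayesian Optimization

Let $\mathcal X$ be finite and $f\sim\mathcal{GP}(0,K)$, with $K$ known and $K(x,x)=1$. Evaluating $x_i$ returns $y_i=f(x_i)+\varepsilon_i$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. Put $s^2=1+\sigma^2$.

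We number the $n=TB$ queries consecutively. Let $\mathcal F_i$ be generated by the first $i$ evaluations and the internal randomness of the algorithm. An *algorithm* is any rule for which $x_i$ is $\mathcal F_{i-1}$-measurable. This includes batch algorithms. The posterior mean and variance after $i$ evaluations are $\mu_i$ and $\sigma_i^2$, and

$$v_i(x)=1-\sigma_i^2(x)$$

is the explained variance. It depends only on $x_1,\dots,x_i$.

With $f^*=\max f$, the simple regret is $S_T^{(B)}=f^*-\max_i f(x_i)$. The batch cumulative regret $R_T^{(B)}$ sums, over rounds, the regret of the best point of each batch.

### 2.2 Acquisition Weighted Determinants

A *weight function* is a nondecreasing $w:\mathbb R\to\mathbb R$ with $w_-=\inf w>0$ and $w_+=\sup w<\infty$. In round $t$, LAW first selects a maximizer of an acquisition function $a_t$. Each remaining point of the batch is

$$x_i\in\arg\max_x\; w(a_t(x))^2\,\sigma_{i-1}^2(x).\tag{1}$$

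As in the analysis of [OBGW22], all maximizations are exact. With $j=(t-1)B$, the two acquisition functions analyzed there are

$$\text{UCB: } a_t=\mu_j+\sqrt{\beta_t}\,\sigma_j,\qquad\quad \text{EST: } a_t=\frac{\mu_j-\hat m_t}{\sigma_j},\quad \hat m_t=\mathbb E[f^*\mid\mathcal F_j],$$

where $\beta_t\ge 2\log|\mathcal X|$ [SKKS10, WZJ16].

The position kernel on the symmetric group $S_N$ is

$$K(\pi,\pi')=\exp\Big(-\tau\sum_i|\pi^{-1}(i)-\pi'^{-1}(i)|\Big).$$

LAW2ORDER is LAW with this kernel, EST, and $w(a)=0.01+0.99/(1+e^{-0.2a})$.

**Definition 2.1.** A kernel is of *Gaussian type* if $K(x,x')=\exp(-|p(x)-p(x')|^2/2)$ for some dimension $J$ and map $p:\mathcal X\to\mathbb R^J$.

The position kernel is of Gaussian type, with $p(\pi)=\sqrt{2\tau}\,(\mathbf 1\{\pi^{-1}(i)\le j\})_{i,j}$. So are the RBF kernel and, using indicators of inversions, the Mallows kernel.

## 3 Method

Subsec. 3.1 introduces the two quantities that we compare. Subsec. 3.2 relates them for all algorithms, and Subsec. 3.3 treats LAW on permutations.

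### 3.1 Value and Redundancy

**Definition 3.1.** The *value* of an algorithm is $V=\mathbb E\max_x\mu_n(x)$. The *redundancy* of query $i$ is $d_i=v_{i-1}(x_i)$, and $D_i=d_1+\dots+d_i$.

The value is the largest possible $\mathbb E f(\hat x)$ for a recommendation $\hat x$ based on the data, whether or not $\hat x$ was evaluated. Given the data, each $f(x_i)-\mu_n(x_i)$ is a centered Gaussian of variance at most one. Hence an upper bound on the value is a lower bound on the regret:

$$\tfrac1T\,\mathbb E R_T^{(B)}\ \ge\ \mathbb E S_T^{(B)}\ \ge\ \mathbb Ef^*-V-\sqrt{2\log n}.\tag{2}$$

Every algorithm has $V\le\sqrt n$ (Supp. Subsec. A.1).

### 3.2 Regret Analysis

**Theorem 3.2.** Let $K$ be of Gaussian type on a finite set, and let $1\le D\le n$. Every algorithm with $n$ evaluations and $\mathbb E D_n\le D$ satisfies

$$V\le 50\sqrt{D\log(en/D)}.$$

*Proof.* See Supp. Subsec. A.2.

**Remark 3.3.** Let $K_n$ be the Gram matrix of the queries. The determinant of $(K_n+\sigma^2I)/s^2$ equals $\prod_i(1-d_i/s^2)$. Therefore

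$$D_n\le 2s^2\Big[\tfrac n2\log(1+\sigma^{-2})-\tfrac12\log\det(I+\sigma^{-2}K_n)\Big].$$

The bracket is the information gain that the algorithm gives up relative to $n$ independent queries. Thm. 3.2 says that a high value requires giving up information gain.

**Remark 3.4.** An assumption on the kernel is needed. For the linear kernel on $\{e_1,\dots,e_n\}\cup\{\pm n^{-1/2}\}^n$, querying $e_1,\dots,e_n$ gives $D_n=0$ and $V=\sqrt{2n/\pi}/s$.

### 3.3 Position Kernel

Let $K$ be the position kernel on $S_N$ with $N\ge6$. Put

$$\theta=\min\{\tau N^2,N\},\qquad \epsilon_0=(1+n\theta/N)\,e^{-\theta/8}.$$

**Theorem 3.5.** For any acquisition functions and any weight function, define

$$B_w=1+(B-1)\min\Big\{1,\ 1-\frac{w_-^2}{w_+^2}+\epsilon_0\Big\}.$$

Then LAW satisfies $V\le50\sqrt{TB_w\log(eB/B_w)}$, and hence

$$\tfrac1T\,\mathbb E R_T^{(B)}\ge \mathbb Ef^*-50\sqrt{TB_w\log(eB/B_w)}-\sqrt{2\log n}.$$

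*Proof.* See Supp. Subsec. B.1.

**Remark 3.6.** This lower bound is largest for constant weights, where the upper bound of [OBGW22] is smallest. If $w$ is constant and $B\epsilon_0\le1$, then $V=O(\sqrt{T\log(eB)})$, so the batch size enters only through its logarithm. For $\tau\ge1/N$ and large $N$, this covers every budget $n\le e^{N/20}$. The two bounds are compatible because the maximum information gain is still linear at these budgets.

For UCB and EST, only one tail of $w$ matters. Define

$$\epsilon_N=1-\frac{w(\sqrt N/8)^2}{w_+^2}\quad\text{(UCB)},\qquad \epsilon_N=1-\frac{w_-^2}{w(-\sqrt N/8)^2}\quad\text{(EST)}.$$

For every fixed weight function, $\epsilon_N\to0$.

**Theorem 3.7.** Run LAW with UCB or EST and a fixed weight function. Let $N\to\infty$ and $n\to\infty$, allowing $T,B,\tau,\sigma$ to depend on $N$. Put $\ell=\log(nN)$ and assume $\ell=o(\tau N^2)$.

(a) If $n\ell^2=o(N)$, then $V=o(\sqrt n)$.

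(b) If $T\ell^4=o(N)$ and $T(B-1)\epsilon_N\ell^4\to0$, then

$$V\le\frac{\sqrt{2\log n}}{s}+o(1),\qquad \mathbb E\max_i f(x_i)\le\sqrt{2\log n}+o(1).$$

Evaluating $n$ independent uniform permutations attains both bounds up to a factor $1-o(1)$.

*Proof.* See Supp. Subsec. B.2.

**Corollary 3.8.** Let $N,n\to\infty$ with $\ell=o(\tau N^2)$ and $T\ell^4=o(N)$. Then the conclusion of Thm. 3.7(b) holds for LAW2ORDER. It also holds for sequential GP-UCB and EST.

*Proof.* The weight function of LAW2ORDER has $\epsilon_N\le198e^{-\sqrt N/40}$, while $\log n\le\ell=o(N^{1/4})$. The sequential algorithms have $B=1$. Q.E.D.

**Remark 3.9.** Oh et al. set UCB aside in their experiments because its large coefficient makes it behave like variance maximization. Cor. 3.8 makes the consequence precise, and shows that EST shares it in this regime.

## 4 Related work

Diversity-based batch acquisition has mainly been analyzed through upper bounds involving the maximum information gain [CBRV13, KDK16, OBGW22]. Recent analyses of parallel BO improve the dependence of such bounds on the batch size [STT26, TI26]. They do not compare batch rules at budgets where the information gain is still linear. Algorithm-independent lower bounds for kernel bandits [SBC17, MS26] do not distinguish between batch rules either. Wüthrich et al. [WSK21] study the attainable value at small budgets, and prove a matching lower bound for the identity covariance. Thm. 3.2 allows strongly correlated priors and depends on the queries that the algorithm actually makes.

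Several observations anticipate our conclusions. Wu et al. [WKGG23] find numerically that local methods outperform GP-UCB and random search on high-dimensional sample paths. Hvarfner et al. [HHN24] attribute failures of high-dimensional BO to nearly diagonal Gram matrices, and analyze one step of expected improvement with an exactly diagonal one. Riegler et al. [ROF26] report that enforced diversity can over-explore. To our knowledge, neither the tradeoff in Thm. 3.2 nor the comparison with random search in Thm. 3.7 has been proved before.

Our proofs use several known ideas. Oh et al. use a large Gram eigenvalue to bound the information gain, and we use the same relation in the other direction. The pointwise inequality in Lemma A.2 is standard for Fock spaces [Car91]. Related suprema for fixed designs are studied in [GR07, BFLW12]. Lemma A.3 uses Gaussian perturbations from PAC-Bayesian analysis [Cat07] and the method of mixtures [APS11]. The Hadamard design in Sec. 5 is classical [PB46].

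## 5 Examples

The examples below show how tight the bounds are, and that much larger values than those of LAW2ORDER are attainable.

### 5.1 A Factorial Design on Permutations

**Theorem 5.1.** Let $\tau\le1/N$ and $\epsilon\in(0,1]$. Let $n$ be a power of two with $2^{10}\le n\le N/32$, and assume $\tau N^2\ge24(1+n\log(1/\epsilon))$. For the position kernel, there is a fixed set of $n$ permutations with $d_i\le\epsilon$ for all $i$ and

$$V\ge\frac{\sqrt{n\epsilon}}{20s}.$$

If $\epsilon<1$, this set is the first batch of LAW when $B=n$, the acquisition function is the indicator of the set, and $w(0)=w_-$, $w(1)=w_+$ with $1-w_-^2/w_+^2=\epsilon$.

*Proof.* See Supp. Subsec. C.1.

Suppose that the noise is bounded. For $\epsilon\ge1/n$, the example matches the value bound of Thm. 3.5 at $T=1$ up to a factor $O(\sqrt{\log(e/\epsilon)})$.

Now take $\epsilon=1$ and $24\le\tau N^2\le N$. Additional evaluations never decrease $V$, so for all large $n$ and $N$ a fixed design has $V=\Omega(\sqrt{\min\{n,N\}})$. One more evaluation, at the recommended point, achieves this expected value among the queries. In particular, the optimal value is $\Theta(\sqrt n)$ for large $n\le N$. In the range of Thm. 3.7(a), no fixed weight function attains this order with UCB or EST.

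### 5.2 Necessity of the Logarithm

**Theorem 5.2.** For all $1\le D\le n$, there are a finite set $\mathcal X\subset\mathbb R^n$ with the RBF kernel and a fixed design of $n$ points such that $D_n\le D$ and

$$V\ge\frac1{4s}\sqrt{D\log(en/D)}.$$

*Proof.* See Supp. Subsec. C.2.

## 6 Conclusion

For kernels of Gaussian type, redundancy bounds the value of every adaptive algorithm. For bounded noise, the bound is sharp over this class up to a constant. It gives acquisition weights a definite role, since they allow a determinantal rule to accept redundancy. In the regime of Cor. 3.8, the weights of LAW2ORDER allow too little for it to improve on random search to first order.

### 6.1 Limitations

Thm. 3.7 is asymptotic and assumes known hyperparameters and exact acquisition values. It does not contradict the experiments of [OBGW22], which use $N\le48$, fitted hyperparameters and local search. It does not cover expected improvement, $\tau N^2=O(\log N)$, or runs with order $N$ rounds.

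The acquisition function in Thm. 5.1 is built for the example. For the position kernel, a factor $\sqrt{\log(e/\epsilon)}$ remains between the two bounds.

## References

- [APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- [BFLW12] H. Boche, B. Farrell, M. Ledoux, M. Wiese. Expected supremum of a random linear combination of shifted kernels. arXiv:1208.5281.
- [Car91] E. Carlen. Some integral identities and inequalities for entire functions and their application to the coherent state transform. J. Funct. Anal., 1991.
- [Cat07] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- [CBRV13] E. Contal, D. Buffoni, A. Robicquet, N. Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. ECML PKDD, 2013.
- [CK91] E. Carlen, P. Krée. $L^p$ estimates on iterated stochastic integrals. Ann. Probab., 1991.
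- [DBDK22] A. Deshwal, S. Belakaria, J. R. Doppa, D. H. Kim. Bayesian optimization over permutation spaces. AAAI, 2022.
- [GR07] O. Guédon, M. Rudelson. $L_p$-moments of random vectors via majorizing measures. Adv. Math., 2007.
- [HHN24] C. Hvarfner, E. Hellsten, L. Nardi. Vanilla Bayesian optimization performs great in high dimensions. ICML, 2024.
- [KDK16] T. Kathuria, A. Deshpande, P. Kohli. Batched Gaussian process bandit optimization via determinantal point processes. NeurIPS, 2016.
- [Len77] E. Lenglart. Relation de domination entre deux processus. Ann. Inst. H. Poincaré B, 1977.
- [MS26] C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- [OBGW22] C. Oh, R. Bondesan, E. Gavves, M. Welling. Batch Bayesian optimization on permutations using the acquisition weighted kernel. NeurIPS, 2022. arXiv:2102.13382.
- [PB46] R. Plackett, J. Burman. The design of optimum multifactorial experiments. Biometrika, 1946.
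- [ROF26] B. Riegler, J. Odgers, V. Fortuin. Standard acquisition is sufficient for asynchronous Bayesian optimization. arXiv:2603.13501.
- [SBC17] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- [SKKS10] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
- [STT26] S. Sugiura, I. Takeuchi, S. Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470.
- [TI26] S. Takeno, S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.
- [WKGG23] K. Wu, K. Kim, R. Garnett, J. Gardner. The behavior and convergence of local Bayesian optimization. NeurIPS, 2023.
- [WSK21] M. Wüthrich, B. Schölkopf, A. Krause. Regret bounds for Gaussian-process optimization in large domains. NeurIPS, 2021.
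- [WZJ16] Z. Wang, B. Zhou, S. Jegelka. Optimization as estimation with Gaussian processes in bandit settings. AISTATS, 2016.
- [ZSB14] M. Zaefferer, J. Stork, T. Bartz-Beielstein. Distance measures for permutations in combinatorial efficient global optimization. PPSN, 2014.

---

# Supplementary Material

## A Regret Analysis

In this section $K$ is of Gaussian type and $p_i=p(x_i)$. The letter $C$ denotes absolute constants. There are three steps.

1. Approximate the posterior mean by a sum of kernel functions with standard normal coefficients (Lemma A.1).
2. Bound the maximum of this sum using the largest Gram eigenvalue (Lemma A.2). This proves Thm. 3.2.
3. Bound the posterior mean at every point using the explained variance there (Lemma A.3). This is needed for UCB and EST.

### A.1 Decomposition of the posterior mean

Let $L$ be the lower triangular Cholesky factor of $(K_n+\sigma^2I)/s^2$, with rows $L_i$. Define

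$$\xi=L^{-1}y/s,\qquad c(x)=L^{-1}(K(x,x_i))_{i\le n}/s.$$

The Gaussian conditioning formulas give

$$\mu_i(x)=\sum_{j\le i}\xi_jc_j(x),\qquad v_i(x)=\sum_{j\le i}c_j(x)^2,\qquad \xi_i=\frac{y_i-\mu_{i-1}(x_i)}{\sqrt{s^2-d_i}}.$$

Thus $\xi_i$ is standard normal and independent of $\mathcal F_{i-1}$, while $L_i$ is $\mathcal F_{i-1}$-measurable. Also $|\mu_i(x)|\le|\xi|$, which shows $V\le\sqrt n$. Put

$$F_i(x)=\sum_{j\le i}\xi_jK(x,x_j),\qquad u_j=e_j-L_j,\qquad U_i=\sum_{j\le i}\xi_ju_j.$$

**Lemma A.1.** For all $i$ and $x$:

(a) $|u_i|^2\le2d_i/s^2$, and $\mathbb E|U_n|^2\le2\,\mathbb ED_n$.

(b) $|\mu_i(x)-F_i(x)/s|\le|U_i|\sqrt{v_i(x)}$.

(c) $\sum_{j\le i}K(x,x_j)^2\le(s+\sqrt{2D_i})^2v_i(x)$, and $\lambda_{\max}(K_n)\le2s^2+4D_n$.

(d) $\|K_n-I\|_F\le2s\sqrt{2D_n}+2D_n$.

*Proof.* We have $|L_i|=1$ and $L_{ii}^2=1-d_i/s^2$. Hence $|u_i|^2=2(1-L_{ii})\le2d_i/s^2$. Orthogonality of martingale increments completes (a).

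Since $K(x,x_j)=s\langle L_j,c(x)\rangle$, the difference in (b) is $\langle U_i,c(x)\rangle$. The vector $U_i$ is supported on the first $i$ coordinates, so Cauchy–Schwarz gives (b).

By (a), the leading $i\times i$ block of $L-I$ has Frobenius norm at most $\sqrt{2D_i}/s$. The same block of $sL$ therefore has operator norm at most $s+\sqrt{2D_i}$, which gives both parts of (c). For (d), expand $K_n-I=s^2(LL^\top-I)$ in $L-I$. Q.E.D.

### A.2 The maximum of a kernel sum

We use two known inequalities.

First, the Burkholder–Davis–Gundy inequality for continuous martingales holds in $L^{2m}$ with constant $2\sqrt{2m}$ [CK91]. Regard the $\xi_i$ as Brownian increments, and treat real and imaginary parts separately. For bounded predictable complex $b_i$ and integers $m\ge1$, this gives

$$\mathbb E\Big|\sum_i b_i\xi_i\Big|^{2m}\le(16m)^m\,\mathbb E\Big(\sum_i|b_i|^2\Big)^m.\tag{3}$$

Second, let $X_i\ge0$ be adapted and let $Y_i$ be predictable and nondecreasing, both starting at zero. Suppose $\mathbb EX_\rho\le\mathbb EY_\rho$ for every stopping time $\rho\le n$. Lenglart's inequality [Len77] then gives

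$$\mathbb EX_n^{q}\le\tfrac{2-q}{1-q}\,\mathbb EY_n^{q}\le3\,\mathbb EY_n^{q}\qquad(0<q\le1/2).\tag{4}$$

**Lemma A.2.** If $\mathbb E\lambda_{\max}(K_n)\le\Lambda$, then for every integer $m\ge1$,

$$\mathbb E\max_x|F_n(x)|\le12\sqrt{m\Lambda}\,(n/\Lambda)^{1/(2m)}.$$

*Proof.* For $z\in\mathbb C^J$, with $z\cdot p_j$ denoting the bilinear product, define

$$k_j(z)=\exp\big(z\cdot p_j-\tfrac12|z|^2-\tfrac12|p_j|^2\big),\qquad G_i=\sum_{j\le i}\xi_jk_j,\qquad W_i=\sum_{j\le i}|k_j|^2.$$

Then $G_i(p(x))=F_i(x)$ and $|k_j(z)|^2=e^{-|z-p_j|^2}$. Let $\nu$ be $(m/\pi)^J$ times Lebesgue measure on $\mathbb C^J$.

*Step 1: from a maximum to an integral.* For real $u$ and complex $\zeta$,

$$|G_n(u+\zeta)|=e^{-|\zeta|^2/2}\Big|\sum_j\xi_jk_j(u)e^{\zeta\cdot(p_j-u)}\Big|.$$

The measure $e^{-m|\zeta|^2}d\nu(\zeta)$ is a complex Gaussian probability measure. Under it, $e^{\zeta\cdot a}$ has mean one for every real $a$. The sum above thus has mean $G_n(u)$, and Jensen's inequality yields

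$$\max_x|F_n(x)|^{2m}\le\int|G_n|^{2m}d\nu.\tag{5}$$

*Step 2: the variance integral.* For any indices $j_1,\dots,j_m$, completing the square gives

$$\int\prod_{a=1}^m e^{-|z-p_{j_a}|^2}d\nu(z)=\exp\Big(-\frac1m\sum_{a<b}|p_{j_a}-p_{j_b}|^2\Big)=\prod_{a<b}K(x_{j_a},x_{j_b})^{2/m}.$$

In a uniformly random ordering of $[m]$, each pair is adjacent with probability $2/m$. The last product is therefore the geometric mean, over orderings, of the product of kernel values along the ordering. Bound it by the arithmetic mean and sum over $j_1,\dots,j_m$. Every ordering contributes the same sum, so

$$\int W_n^m\,d\nu\le\mathbf 1^\top K_n^{m-1}\mathbf 1\le n\,\lambda_{\max}(K_n)^{m-1}.\tag{6}$$

*Step 3: adaptivity.* Let $X_i=\int|G_i|^{2m}d\nu$ and $Y_i=(16m)^m\int W_i^m d\nu$. The process $Y_i$ is predictable and nondecreasing. For a stopping time $\rho$, apply (3) with $b_j=k_j(z)\mathbf 1\{j\le\rho\}$ and integrate in $z$. This gives $\mathbb EX_\rho\le\mathbb EY_\rho$. By (5), (4) with $q=1/(2m)$, and (6),

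$$\mathbb E\max_x|F_n(x)|\le12\sqrt m\;n^{1/(2m)}\,\mathbb E\big[\lambda_{\max}(K_n)^{(m-1)/(2m)}\big].$$

Jensen's inequality finishes the proof. Q.E.D.

**Proof of Theorem 3.2.** By Lemma A.1(c), we may take $\Lambda=6s^2D$. Choose $m=\lfloor\log(en/D)\rfloor$. Then $m\ge1$ and $m\ge\log(n/D)$, so $(n/\Lambda)^{1/(2m)}\le\sqrt e$. Lemmas A.1(a,b) and A.2 give

$$V\le\frac1s\mathbb E\max_x|F_n(x)|+\sqrt{2D}\le\big(12\sqrt{6e}+\sqrt2\big)\sqrt{D\log(en/D)}.$$

The constant is less than $50$. Q.E.D.

### A.3 A local bound

**Lemma A.3.** Let $Q\ge\max\{n,3\}$ and $\ell=\log Q$. With probability at least $1-Q^{-3}$, the following hold for all $x$, all intervals $I\subseteq[n]$ and all $i\le n$:

$$\Big|\sum_{j\in I}\xi_jK(x,x_j)\Big|\le C\ell\Big[\Big(\sum_{j\in I}K(x,x_j)^2\Big)^{1/2}+Q^{-3}\Big],\tag{7}$$

$$|\mu_i(x)|\le Z_i\big(\sqrt{v_i(x)}+Q^{-3}\big),\qquad Z_i:=C_1\ell\sqrt{1+D_i}.\tag{8}$$

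Here $C_1\ge1$ is an absolute constant.

*Proof.* Given predictable real functions $\phi_j(g)$ and a fixed probability measure $P_0$, the process

$$M_i=\int\exp\Big(\sum_{j\le i}\big(\xi_j\phi_j(g)-\tfrac12\phi_j(g)^2\big)\Big)dP_0(g)$$

is a nonnegative martingale of mean one. By Ville's inequality, $\max_i\log M_i\le C\ell$ except with probability $Q^{-C}$. On that event, the Donsker–Varadhan inequality gives, for all $i$ and all probability measures $P$ simultaneously,

$$\sum_{j\le i}\big(\xi_j\,\mathbb E_P\phi_j-\tfrac12\mathbb E_P\phi_j^2\big)\le C\ell+\mathrm{KL}(P\|P_0).\tag{9}$$

We use $O(n\ell)$ such martingales. For a large enough $C$, with probability at least $1-Q^{-3}$, all of them satisfy (9) and also $\max_j|\xi_j|\le C\ell$.

*Proof of (7).* Put $R^2=8\ell$, $\eta=1/(4R^2)$ and $P_0=\mathcal N(0,\eta I)$. For each $a\in[n]$, let $z_j=p_j-p_a$ and

$$\psi_j(g)=\mathbf 1\{j\ge a,\ |z_j|\le2R\}\exp\big(g\cdot z_j-\tfrac{1+\eta}2|z_j|^2\big).$$

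These functions are predictable. We use the martingales with $\phi_j=\vartheta\psi_j$, for all $a$ and all $\vartheta=\pm\ell e^{-r}$ with integer $0\le r\le\lceil5\ell\rceil$.

Fix $x$ and $I$. Call $j$ *near* if $|p_j-p(x)|\le R$. An index that is not near has $K(x,x_j)<Q^{-4}$. Any set of such indices therefore contributes at most $C\ell Q^{-3}$ to the left side of (7). We may thus assume that $I$ contains a near index, and let $a$ be the first one. The set

$$I'=\{j\in I:\ j\ge a,\ |z_j|\le2R\}$$

contains all near indices of $I$.

Take $u=p(x)-p_a$ and $P=\mathcal N(u,\eta I)$, so that $\mathrm{KL}(P\|P_0)\le2R^4=128\ell^2$. For $j\in I'$,

$$\bar\psi_j:=\mathbb E_P\psi_j=e^{|u|^2/2}K(x,x_j),\qquad \mathbb E_P\psi_j^2=e^{\eta|z_j|^2}\bar\psi_j^2\le e\,\bar\psi_j^2.$$

The sum $\bar W=\sum_{j\in I'}\bar\psi_j^2$ lies in $[1,Q^9]$, because $\bar\psi_a=1$ and $\bar\psi_j\le Q^4$. Hence some permitted $\vartheta$, of either sign, has $\ell/e\le|\vartheta|\sqrt{\bar W}\le\ell$. Applying (9) at the right endpoint of $I$ gives

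$$\Big|\sum_{j\in I'}\xi_j\bar\psi_j\Big|\le C\ell\sqrt{\bar W}.$$

Multiplying by $e^{-|u|^2/2}$ and adding the indices in $I\setminus I'$ proves (7).

*Proof of (8).* We use $\phi_j(g)=\langle g,u_j\rangle$ and $P_0=\mathcal N(0,I/b)$ on $\mathbb R^n$, for each power of two $b\in[1,4n]$. Given $i$, choose the smallest such $b\ge2D_i$, and take $P=\mathcal N(U_i/(2b),I/b)$. Since $\sum_{j\le i}|u_j|^2\le b$, (9) implies

$$\frac{|U_i|^2}{2b}-\frac12\Big(\frac{|U_i|^2}{4b}+1\Big)\le C\ell+\frac{|U_i|^2}{8b}.$$

Thus $|U_i|^2\le C\ell(1+D_i)$. Combine this with (7) for $I=[i]$ and Lemma A.1(b,c). Q.E.D.

## B Position Kernel

### B.1 Nearly unexplored permutations

Swapping the items in two positions at gap $g$ moves a permutation by distance $2g$. The distances of disjoint swaps add.

Let $h=\lfloor N/2\rfloor$. The swaps of positions $j$ and $j+h$, for $j\in[h]$, partition $S_N$ into orbits of size $2^h$, which we call *cubes*. Each cube has the Gram matrix

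$$\Gamma=\begin{pmatrix}1&e^{-2\tau h}\\ e^{-2\tau h}&1\end{pmatrix}^{\otimes h}.$$

Put $q=(1+e^{-2\tau h})/2$. The largest eigenvalue of $\Gamma$ is $(2q)^h$, and all others are at most $(2q)^h\tanh(\tau h)$.

Let $a=\theta h/N^2$, so that $a\le\min\{\tau h,1/2\}$. Then $q\le e^{-a}\cosh a\le e^{-3a/4}$. Since $h^2\ge N^2/6$, we obtain

$$q^h\le e^{-\theta/8},\qquad\text{and also}\qquad\tanh(\tau h)\le\theta/N.\tag{10}$$

**Lemma B.1.** After any $i\le n$ queries, some permutation $x^\circ$ has $v_i(x^\circ)\le\epsilon_0$.

*Proof.* On a cube, let $M$ be the prior covariance matrix minus the posterior covariance matrix. Then $0\preceq M\preceq\Gamma$, and $M$ has rank at most $n$. Its trace is therefore at most $(2q)^h(1+n\tanh(\tau h))$. The diagonal entries of $M$ are the values $v_i(x)$. Divide by $2^h$ and use (10). Q.E.D.

**Proof of Theorem 3.5.** The first point of a batch has $d_i\le1$. For any other point, compare with $x^\circ$ in (1):

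$$w_+^2(1-d_i)\ge w_-^2(1-\epsilon_0).$$

Hence $d_i\le1-w_-^2/w_+^2+\epsilon_0$, and $D_n\le TB_w$. Apply Thm. 3.2 and (2). Q.E.D.

### B.2 UCB and EST

We prove Thm. 3.7. Let $Q=nN$, $A=\sqrt N/4$ and $n'=T(B-1)\epsilon_N$. In both cases of the theorem,

$$\ell=o(\theta),\qquad (T+n')\ell^2=o(N).\tag{11}$$

Take $N$ large, so that in particular $\epsilon_0\le Q^{-6}$.

**Step 1: the exploration coefficient is large.** For UCB, $\sqrt{\beta_t}\ge\sqrt{2\log N!}\ge A$.

For EST, identify a cube with $\{\pm1\}^h$. By concavity, two of its points at Hamming distance $j$ satisfy

$$\mathbb E(f(x)-f(x'))^2=2(1-e^{-2\tau hj})\ge\frac{2j}h(1-e^{-2\tau h^2}).$$

Sudakov–Fernique comparison with a linear Gaussian process on the cube gives

$$\mathbb Ef^*\ge\sqrt{h(1-e^{-2\tau h^2})/\pi}\ge\sqrt N/3.$$

Gaussian concentration gives $\mathbb Ee^{\lambda(\mathbb Ef^*-f^*)}\le e^{\lambda^2/2}$. Since $\hat m_t$ is the martingale of conditional expectations of $f^*$, Doob's inequality yields

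$$\mathbb P\big(\min_t\hat m_t<A\big)\le e^{-N/288}\le Q^{-3}.$$

Let $\mathcal E$ be the event that Lemma A.3 holds and, for EST, all $\hat m_t\ge A$. Then $\mathbb P(\mathcal E^c)\le2Q^{-3}$.

**Step 2: one round.** Work on $\mathcal E$. Let $j=(t-1)B$ and suppose that $Z:=Z_j\le A/4$. By (8), $|\mu_j|\le A/2$ everywhere.

The first point $x$ of the batch maximizes $\mu_j+\nu\sigma_j$ for some $\nu\ge A/2$. This is immediate for UCB. For EST, following [WZJ16], take $\nu=-a_t(x)\ge A/2$. Then $\mu_j+\nu\sigma_j\le\hat m_t$ everywhere, with equality at $x$.

Let $d=v_j(x)$, and compare $x$ with the point $x^\circ$ of Lemma B.1. We have $\sigma_j(x)\le1-d/2$ and $\sigma_j(x^\circ)\ge1-Q^{-6}$. By (8),

$$\frac d2-Q^{-6}\le\frac{\mu_j(x)-\mu_j(x^\circ)}\nu\le\frac{2Z}A\big(\sqrt d+3Q^{-3}\big).$$

Using $2Z\sqrt d/A\le d/4+4Z^2/A^2$, we obtain

$$d\le16Z^2/A^2+10Q^{-3}\le C\ell^2(1+D_j)/N.$$

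Now consider a later point $x_i$ of the batch, and choose $x^\circ$ with $v_{i-1}(x^\circ)\le Q^{-6}$. Then also $v_j(x^\circ)\le Q^{-6}$. For UCB, (8) gives $a_t(x^\circ)\ge A/2$. For EST, $a_t(x_i)\le-A/2$. In either case,

$$w(a_t(x^\circ))^2\ge(1-\epsilon_N)\,w(a_t(x_i))^2.$$

Rule (1) therefore gives $d_i\le\epsilon_N+Q^{-6}$. Altogether,

$$1+D_{tB}\le(1+C\ell^2/N)(1+D_{(t-1)B})+(B-1)(\epsilon_N+Q^{-6}).\tag{12}$$

**Step 3: induction over rounds.** As long as (12) has applied in every round so far,

$$1+D_{tB}\le(1+n'+Q^{-5})\,e^{CT\ell^2/N}.$$

By (11), this gives $Z_{tB}^2=o(N)$ uniformly in $t$. So the assumption of Step 2 holds in the next round. It also holds initially. On $\mathcal E$ we conclude that

$$D_n\le2n'+CT\ell^2/N.\tag{13}$$

Since $D_n\le n$ always and $n\,\mathbb P(\mathcal E^c)\le1/N$, the same bound holds for $\mathbb ED_n$ with a larger $C$.

In case (a), this gives $\mathbb ED_n=o(n)$. Thm. 3.2 with $D=\max\{1,\mathbb ED_n\}$ then gives $V=o(\sqrt n)$.

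**Step 4: the leading constants.** In case (b), (13) shows that $D_n=o(\ell^{-4})$, both uniformly on $\mathcal E$ and in expectation.

Fix $x$ and put $k_i=K(x,x_i)$. Let $i^*$ maximize $k_i$, and let $W'=\sum_{i\ne i^*}k_i^2$. The triangle inequality for the position distance gives $k_ik_j\le K(x_i,x_j)$. Hence

$$W'^2\le\sum_ik_i^2\sum_{j\ne i}k_j^2\le\|K_n-I\|_F^2.$$

By Lemma A.1(d), $W'=o(s\ell^{-2})$ on $\mathcal E$, uniformly in $x$. Apply (7) to the intervals before and after $i^*$. On $\mathcal E$ this gives

$$\max_xF_n(x)/s\le\max\{0,\xi_1,\dots,\xi_n\}/s+o(1).$$

The event $\mathcal E^c$ contributes at most $\mathbb E[\mathbf 1_{\mathcal E^c}\sum_i|\xi_i|]\le n\sqrt{2Q^{-3}}=o(1)$ to the expectation. Also $\mathbb E|U_n|=o(1)$. Lemma A.1(b) now gives

$$V\le\sqrt{2\log(n+1)}/s+o(1)=\sqrt{2\log n}/s+o(1).$$

For the evaluated points, $f(x_i)-\mu_{i-1}(x_i)$ is a centered Gaussian of variance at most one given $\mathcal F_{i-1}$. The maximum of these $n$ variables therefore has mean at most $\sqrt{2\log n}$. On $\mathcal E$, (8) gives

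$$\max_i\mu_{i-1}(x_i)\le Z_n\big(\sqrt{D_n}+Q^{-3}\big)=o(1).$$

On $\mathcal E^c$ we use $|\mu_{i-1}(x_i)|\le|\xi|$ as above. This proves the second bound.

**Step 5: random search.** The average feature vector of a cube has squared norm $q^h$, the mean entry of $\Gamma$. By convexity and (10), two independent uniform permutations satisfy $\mathbb EK(\pi,\pi')\le e^{-\theta/8}$. For $n$ such permutations,

$$\mathbb E\|K_n-I\|_F^2\le n^2e^{-\theta/8}=o(N^{-2}).$$

So $K_n\succeq(1-1/N)I$ with probability $1-o(1)$. For such a design, $(f(x_i))_i$ has covariance $K_n$, and $(\mu_n(x_i))_i$ has covariance

$$K_n(K_n+\sigma^2I)^{-1}K_n\succeq(1-1/N)^2s^{-2}I.$$

By Sudakov–Fernique, their expected maxima are at least $(1-o(1))\sqrt{2\log n}$ and $(1-o(1))\sqrt{2\log n}/s$. For all other designs the expected maxima are nonnegative. Q.E.D.

## C Examples

For a fixed design, $\mu_n(x)=\sum_i\alpha_iK(x,x_i)$ with $\alpha\sim\mathcal N(0,(K_n+\sigma^2I)^{-1})$.

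In both examples, all off-diagonal entries of $K_n$ equal some $r\in(0,1)$. We may then write

$$f(x_i)=\sqrt r\,G_0+\sqrt{1-r}\,G_i\tag{14}$$

with independent standard normal $G_0,\dots,G_n$. An unevaluated design point has posterior variance at least $1-r$, so $d_i\le r$.

### C.1 Proof of Theorem 5.1

**Placing swaps.** A *block of length $g$* is a set of $\lceil g/h\rceil$ disjoint swaps whose gaps are at most $h$ and sum to $g$. We use $n$ *core* blocks of length $g$ and $n$ *private* blocks of length $g'$, where

$$g=\Big\lceil\frac1{2\tau n}\Big\rceil,\qquad g'=\Big\lceil\frac{\log(1/\epsilon)}{4\tau}\Big\rceil.$$

Since $h\ge N/3$, the assumptions bound the total number of swaps by

$$2n+\frac{1+n\log(1/\epsilon)}{2\tau h}\le\frac N{16}+\frac N{16}.$$

All swaps can be chosen disjoint, one at a time. Indeed, there are at least $N/2$ pairs of positions with any prescribed gap at most $h$. Fewer than $N/4$ positions have been used, and each excludes at most two pairs.

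Put $b=2\tau gn\in[1,2]$ and $k=e^{-2\tau g'}$. Then $0.99\sqrt\epsilon\le k\le\sqrt\epsilon$.

**The design.** Identify $u\in\{\pm1\}^n$ with the permutation obtained from the identity by applying the core blocks $j$ with $u_j=-1$. Let $H$ be the Sylvester Hadamard matrix of order $n$, with rows $H_i$. Let $x_i$ be $H_i$ with private block $i$ applied as well. For $i\ne j$,

$$K(x_i,x_j)=r:=k^2e^{-b/2}\le e^{-1/2}\epsilon.$$

In particular $d_i\le\epsilon$. With $z_i=\langle u,H_i\rangle/n$, we also have

$$K(u,x_i)=k\,e^{-b/2}e^{bz_i/2},\qquad \sum_iz_i^2=1.$$

**The value.** Choose $u=\operatorname{sign}(H^\top\alpha)$. Since $\mu_n$ and $-\mu_n$ have the same law,

$$V\ge\tfrac12\mathbb E[\mu_n(u)-\mu_n(-u)]=ke^{-b/2}\,\mathbb E\sum_i\alpha_i\sinh(bz_i/2).$$

The covariance of $\alpha$ is at most $I/(s^2-r)$, with equality on $\mathbf 1^\perp$. All columns of $H$ but one lie in $\mathbf 1^\perp$. Therefore

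$$\mathbb E\sum_i\alpha_iz_i=\frac1n\mathbb E\|H^\top\alpha\|_1\ge\frac{n-1}{ns}\sqrt{\frac{2n}\pi},\qquad \mathbb E\max_i|\alpha_i|\le\frac{3\sqrt{\log 2n}}s.$$

Using $|\sinh a-a|\le a^2$ for $|a|\le1$, and $n\ge2^{10}$, we get

$$\mathbb E\sum_i\alpha_i\sinh(bz_i/2)\ge\frac1s\Big(\frac{n-1}{\sqrt{2\pi n}}-3\sqrt{\log 2n}\Big)\ge\frac{0.139\sqrt n}s.$$

Since $0.139\cdot0.99/e>1/20$, the bound on $V$ follows.

**Selection by LAW.** The first point maximizes the indicator, so it lies in the design. An unselected design point has variance at least $1-r>w_-^2/w_+^2$. In (1), it therefore beats every point outside the design.

It also beats every selected point. To see this, condition additionally on $G_0$ in (14). An unselected point has variance $1-r$, and its mean has coefficient $\sqrt r$ on $G_0$. For a point selected once, both numbers are multiplied by $\sigma^2/(s^2-r)<1$. By the law of total variance, the selected point has the smaller posterior variance. Thus LAW selects each design point exactly once. Q.E.D.

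### C.2 Proof of Theorem 5.2

Let $r=D/(en)$ and $a=\sqrt{\log(1/r)}$. Take $x_i=ae_i$ and

$$\mathcal X=\{x_1,\dots,x_n\}\cup\{\pm n^{-1/2}\}^n.$$

Then $K(x_i,x_j)=r$ for $i\ne j$, so $D_n\le nr\le D$. For $u\in\{\pm n^{-1/2}\}^n$, we have $K(u,x_i)=\sqrt{r/e}\,e^{au_i}$.

Choose $u_i=\operatorname{sign}(\alpha_i)/\sqrt n$. Each $\alpha_i$ is centered, with variance $((K_n+\sigma^2I)^{-1})_{ii}\ge1/s^2$. Hence

$$V\ge\sqrt{r/e}\,\sinh(a/\sqrt n)\sum_i\mathbb E|\alpha_i|\ge\frac1s\sqrt{\frac{2nr\log(1/r)}{\pi e}}\ge\frac1{4s}\sqrt{D\log(en/D)}.$$

Q.E.D.
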